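# How Many Decoding Rounds Does On-Policy Distillation Need?

Claude

*Autonomous unpublished manuscript*

**Abstract** | On-policy distillation (OPD) alternates generation with updates, so $n$ updates on rollouts of length $L$ take $nL$ sequential decoding rounds. Random truncation saves tokens but barely changes this count. We show how far the count can fall. The answer depends on the number $m$ of checkpoints that the trained student may use on consecutive segments of a rollout. With one checkpoint per update and $n$ dividing $L$, one pass of $L$ rounds that completes a single rollout inherits the DAgger regret guarantee of any online learner. For general $m$, we study linear-softmax students with forward-KL loss, features of norm at most one, parameter norm at most $D\in[1,\sqrt L]$, and worst-case approximation error at most $\alpha$. Bringing the on-policy loss within $\varepsilon$ of the approximation error takes

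$$\widetilde\Theta\Big(L+\frac Lm\min\Big\{n,\frac{D^2L}{m}\Big\}\Big)\ \text{rounds},\qquad n=\frac{D^2(\alpha+\varepsilon)}{\varepsilon^2}.$$

This holds in unrestricted dimension, for small $\varepsilon$ and polynomially many parallel queries, when $\alpha\le1$ exceeds $m/L$ by a polylogarithmic factor. The upper bound uses $O(n)$ rollouts, as the standard guarantee for Vanilla OPD does. The lower bound allows arbitrary prefix queries, so it covers partial rollouts, in-flight updates, and speculative decoding. In this model, $D\sqrt L$ checkpoints fit the whole training run into $\widetilde O(L)$ rounds. With one checkpoint and $n\le D^2L$, completing rollouts one after another is optimal up to logarithmic factors.

## 1. Introduction

OPD trains a student on its own rollouts with token-level feedback from a teacher [Agarwal et al., 2024; Gu et al., 2024]. Its generation cost has two parts. The work spent on tokens can be spread across devices. The number of sequential decoding rounds cannot, because each token waits for the previous token and each batch waits for the previous update.

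Z. Zhang et al. [2026] ask whether OPD must complete every rollout. Their method, STOPD, stops rollouts at random positions and reweights the retained tokens. It saves 25–48% of the generated tokens. However, some rollout in each batch usually survives almost to the length limit: in their scaling experiments, the longest rollout shrinks by a factor of only 1.03–1.09. The per-round term of their time model therefore remains, however much hardware is added. This leaves a question about the whole training run: *how many rollouts must OPD complete one after another?*

We introduce **Staircase OPD**, which spreads the updates of a training run along the positions of one pass. All rollouts start together. The $k$th rollout is stopped at the end of the $k$th block, supplies one update, and is discarded. The remaining rollouts continue with the new weights. The output is a *staged student*, which uses checkpoint $k$ on block $k$. Truncation keeps the surviving rollouts independent of all earlier updates, so they are exactly on-policy for this student.

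We prove three results.

1. **One pass preserves the regret guarantee** (Theorem 1). For any bounded token loss and any optimizer, the expected excess on-policy loss of the staged student equals the optimizer's expected average regret. For $n$ dividing $L$, training takes $L$ rounds, where Vanilla OPD takes $nL$.
2. **Few checkpoints suffice** (Theorem 2). For convex Lipschitz losses and Lipschitz log-probabilities, an anchored variant keeps the $n^{-1/2}$ rate with any number $m$ of stages. Its number of rounds is bounded by a quantity that depends only polylogarithmically on $n$. This includes an ordinary student, for which $m=1$.
3. **The trade-off is optimal** (Theorem 3). For linear-softmax students in the parameter range given in the abstract, a lower bound against all query algorithms matches Theorem 2 up to logarithmic factors. For $m=1$, polylogarithmically many nats of misspecification per rollout already force this bound.

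The results are theoretical, and we report no experiments.

## 2. Related Work

**Rollout truncation.** Fixed and growing cutoffs shorten generation by changing the training objective [Zhou et al., 2026; Y. Zhang et al., 2026]. Random cutoffs with inverse-probability weights preserve the expected gradient sum [Sang et al., 2026; Z. Zhang et al., 2026]. Our cutoffs are a stratified version of STOPD's uniform cutoffs. We use them to preserve independence across updates.

**Rollout reuse and in-flight updates.** PipelineRL changes the weights during generation and treats the resulting rollouts as approximately on-policy [Piché et al., 2025]. Staircase OPD deploys the mixed-checkpoint policy itself. Encore reuses an OPD batch near the sampling policy and bounds the resulting gradient error [Fei et al., 2026]. Neither work determines how many rounds learning requires.

**Imitation learning.** DAgger reduces on-policy imitation to online learning, with a new rollout for each update [Ross et al., 2011]. Farina and Perdomo [2026a,b] study the analogous reduction in performative prediction and the number of deployments it needs. The closest precursor of Theorem 1 is forward training, which fits a separate policy at each position in order [Ross and Bagnell, 2010]. We instead run one online learner across positions, so each rollout supplies only one update in total. Our benchmark is that of DAgger: the comparator is evaluated on the student's prefixes. Liu et al. [2026] study reverse-KL guarantees in which each policy is evaluated on its own rollouts.

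**Parallel optimization and sampling.** Theorem 2 combines three known ideas: importance weighting inside a small parameter ball [Carmon et al., 2023], truncated weights [Ionides, 2008], and averaging toward an anchor [Mann, 1953; M. Zhang et al., 2019]. The lower bound uses the hidden-chain method of parallel optimization [Nemirovski, 1994; Bubeck et al., 2019]. Anari et al. [2024] bound the depth of drawing a single sample from conditional marginals. Our construction must also hide the chain from an algorithm that sees the features and the teacher's full distribution. To our knowledge, the trade-off between decoding rounds and stages has not been established before.

## 3. Staircase On-Policy Distillation

We define the setting in Section 3.1, give the one-pass procedure in Section 3.2, and reduce the number of checkpoints in Section 3.3.

### 3.1. Setting

A rollout consists of a random prompt $x$ and tokens $y_1,\dots,y_L$ from a finite vocabulary. Write $s_t=(x,y_{<t})$. Rollouts that terminate early are padded with zero-loss positions. The student is $\pi_\theta(\cdot\mid s)$ with $\theta\in\Theta$, and the teacher $q$ determines a token loss $\ell(\theta;s)\ge0$.

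An **$m$-stage student** $\sigma$ divides the positions into at most $m$ intervals and uses one parameter on each. Let $\sigma(t)$ be its parameter at position $t$. With $\mathbb E_\sigma$ denoting expectation over its rollouts, define

$$\mathcal L(\sigma)=\frac1L\mathbb E_\sigma\sum_{t=1}^L\ell(\sigma(t);s_t),\qquad
\mathcal L_\sigma(u)=\frac1L\mathbb E_\sigma\sum_{t=1}^L\ell(u;s_t).$$

The first quantity is the on-policy distillation loss. The second is the loss of a fixed comparator $u\in\Theta$ on the same prefixes.

Some results use the following conditions.

- **(A1)** $\Theta\subset\mathbb R^d$ is closed and convex, with diameter at most $\Delta$. Each $\ell(\cdot;s)$ is convex and differentiable, with $\|\nabla\ell\|\le G$. The loss is bounded.
- **(A2)** $|\log\pi_\theta(y\mid s)-\log\pi_{\theta'}(y\mid s)|\le\kappa\|\theta-\theta'\|$ for all $\theta,\theta',s,y$.
- **(A3)** $\|\nabla\ell(\theta;s)\|^2\le2\ell(\theta;s)$.

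**Linear-softmax students.** Our main example has a full-support base model $\pi_0$ and frozen features $\|\phi(s,y)\|\le1$:

$$\pi_\theta(y\mid s)\propto\pi_0(y\mid s)e^{\langle\theta,\phi(s,y)\rangle},\qquad \|\theta\|\le D,\qquad
\ell(\theta;s)=\mathrm{KL}\big(q(\cdot\mid s)\,\|\,\pi_\theta(\cdot\mid s)\big).$$

Its approximation error is

$$\alpha_\star=\min_{\|u\|\le D}\ \sup_{x,y}\ \frac1L\sum_{t=1}^L\ell(u;s_t).$$

The minimizer $u_\star$ satisfies $\mathcal L_\sigma(u_\star)\le\alpha_\star$ for every $\sigma$. When $\alpha_\star<\infty$, conditions (A1)–(A3) hold with $G=\kappa=2$ and $\Delta=2D$. Indeed, $\nabla\ell=\sum_y(\pi_\theta-q)(y\mid s)\phi(s,y)$, and Pinsker's inequality gives (A3).

**Decoding rounds.** Our algorithms use one round to extend any collection of rollouts by one token each and obtain teacher feedback. Computation on prefixes already generated does not count as a round.

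### 3.2. Training Procedure

Let $n$ divide $L$, and split the positions into $n$ blocks of length $H=L/n$. An *online learner* is any rule that chooses $\theta_k$ from the data of its first $k-1$ updates and its own randomness. SGD, Adam, and Muon all qualify.

> **Algorithm 1. Staircase OPD**
>
> 1. Start $n$ groups of $B$ independent rollouts.
> 2. For $k=1,\dots,n$:
>    - Obtain $\theta_k$ from the learner.
>    - Extend groups $k,\dots,n$ through block $k$ with $\pi_{\theta_k}$.
>    - Give the learner $f_k$, the average of $\ell(\cdot;s)$ over the prefixes of group $k$ in block $k$.
>    - Discard group $k$.
> 3. Return the student $\sigma$ that uses $\theta_k$ on block $k$.

**Theorem 1 (Regret preservation).** *Algorithm 1 takes $L$ rounds, generates $B(n+1)L/2$ tokens, and runs only $B$ rollouts to position $L$. For any bounded loss, any online learner, and any $u\in\Theta$,*

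$$\mathbb E\big[\mathcal L(\sigma)-\mathcal L_\sigma(u)\big]=\frac1n\,\mathbb E\sum_{k=1}^n\big(f_k(\theta_k)-f_k(u)\big).\tag{1}$$

*Under (A1), with $B=1$ and projected SGD at step size $\Delta/(G\sqrt n)$,*

$$\mathbb E\Big[\mathcal L(\sigma)-\inf_{u\in\Theta}\mathcal L_\sigma(u)\Big]\le\frac{2G\Delta}{\sqrt n}.\tag{2}$$

DAgger gives the identity (1) for a randomly selected checkpoint after $n$ successive batches of complete rollouts. Staircase OPD gives it for the concatenated checkpoints after one pass. The proof is in Appendix A.

**Limited concurrency.** Suppose $B=1$ and only $W$ rollouts fit in memory, where $W$ divides $n$. Process the rollouts in waves of $W$. Each wave first passes through the blocks whose checkpoints are already fixed. The output has the same law, and training takes $(n/W+1)L/2$ rounds. The speedup is thus linear in $W$ up to $W=n$.

**Storage.** Suppose only an output head is trained, over a norm ball centered at its initial value. Replace $f_k$ by the loss at one uniformly chosen position of block $k$. The proof of (2) is unchanged, and each gradient has rank one. All $n$ checkpoints then lie in the span of the initial head and $n$ rank-one matrices.

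### 3.3. Fewer Checkpoints

To produce only $m$ stages, we must make many updates within a block of length $H=L/m$. Importance weights allow a batch to be reused while the parameter stays within about $H^{-1/2}$ of the parameter that generated it, which we call the *anchor*. We therefore need an optimizer that seldom leaves a small ball.

**Anchored descent.** Fix $\lambda>0$ and $0<r\le\Delta$. Put $\rho=r^2/(4\Delta^2)$ and $\lambda_k=\lambda(1+\rho)^k$. Start with $k=0$ and $a_0=\theta_1\in\Theta$. On receiving a vector $g_i$, compute

$$\theta'=\Pi_\Theta(\theta_i-g_i/\lambda_k).$$

If $\|\theta'-a_k\|\le r$, set $\theta_{i+1}=\theta'$. Otherwise *move the anchor*: set $a_{k+1}=\theta_{i+1}=(a_k+\theta')/2$ and increase $k$ by one.

Lemma B.1 shows that this rule has the regret of ordinary SGD, up to a constant factor, with only $\widetilde O(\Delta^2/r^2)$ anchor moves.

Let $m$ divide both $L$ and $n$, with $n\ge3$. Set

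$$r=\min\Big\{\Delta,\frac1{\kappa\sqrt{8H\log n}}\Big\},\quad
N=\min\Big\{n,\Big\lfloor\frac{5\Delta^2}{r^2}\log\Big(1+\frac{nG}{\lambda\Delta}\Big)\Big\rfloor\Big\},\quad
B=\Big\lceil\frac n{N+m}\Big\rceil.\tag{3}$$

> **Algorithm 2. Anchored Staircase OPD**
>
> 1. Start a pool of $2(N+m)B$ independent rollouts. Initialize anchored descent once.
> 2. For each block $j=1,\dots,m$:
>    - Make $n/m$ updates, each as follows.
>      - If the current batch is empty, remove the next $B$ rollouts from the pool and extend them through block $j$ with the current anchor $a$.
>      - Remove the next rollout from the batch. At the current iterate $\theta_i$, compute
>        $$w_i=\prod_{t\in\text{block }j}\frac{\pi_{\theta_i}(y_t\mid s_t)}{\pi_a(y_t\mid s_t)},\qquad
>        g_i=\frac{\min\{w_i,e\}}H\sum_{t\in\text{block }j}\nabla\ell(\theta_i;s_t).$$
>      - Give $g_i$ to anchored descent. If the anchor moves, discard the batch.
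>    - Discard the batch. Choose $\bar\theta_j$ uniformly from the $n/m$ iterates $\theta_i$ used in this block.
>    - Extend the remaining pool through block $j$ with $\bar\theta_j$.
> 3. Return the student $\sigma$ that uses $\bar\theta_j$ on block $j$.

**Theorem 2 (Few stages).** *Under (A1) and (A2), Algorithm 2 uses at most $6n$ rollouts and $3L+2HN$ rounds. For every $u\in\Theta$,*

$$\mathbb E\big[\mathcal L(\sigma)-\mathcal L_\sigma(u)\big]\le\frac{\lambda\Delta^2+G\Delta}n+\frac{eG^2}{2\lambda}.\tag{4}$$

*Under (A3), $G^2$ in the last term may be replaced by $2\,\mathbb E\mathcal L(\sigma)$. With $\lambda=G\sqrt n/\Delta$, the right side of (4) is at most $3G\Delta/\sqrt n$, and the number of rounds is*

$$O\big(L+H\min\{n,\ (1+\kappa^2\Delta^2H)\log^2n\}\big).$$

The proof is in Appendix B.

## 4. Round Complexity

For the lower bound, we give the algorithm more power than decoding. In each round it may query any $W$ prefixes, chosen from earlier answers and its own randomness. A query at $s$ returns $\pi_0(\cdot\mid s)$, $\phi(s,\cdot)$, and $q(\cdot\mid s)$. Prompt sampling and all other computation are free.

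Every position of a guessed continuation can therefore be scored in one round. Branching, replay, teacher rollouts, in-flight updates, and speculative decoding all fit this model.

Let $R^\star$ be the least number of rounds in which such an algorithm outputs an $m$-stage student with

$$\mathbb E\mathcal L(\sigma)\le\alpha_\star+\varepsilon$$

on every linear-softmax instance with $\alpha_\star\le\alpha$, in every dimension.

**Theorem 3 (Optimal number of rounds).** *There are absolute constants $c,C>0$ with the following property. Let $L\ge2$, $1\le m\le L$, $1\le D\le\sqrt L$, $0<\varepsilon\le c$, and $0\le\alpha\le1$. Put*

$$n_\star=\frac{D^2(\alpha+\varepsilon)}{\varepsilon^2},\qquad
\Psi=L+\frac Lm\min\Big\{n_\star,\frac{D^2L}m\Big\},\qquad
b=\lceil\log_2(1000\,WL^7)\rceil.$$

1. *If $W\ge Cn_\star$, then $R^\star\le Cb^2\Psi$. Algorithm 2 attains this with $O(n_\star)$ rollouts.*
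2. *For every $W\ge1$, we have $R^\star\ge L/(2b)$.*
3. *For every $W\ge1$, if $\alpha\ge Cb^3m/L$, then $R^\star\ge c\Psi/b^5$.*

*Parts 2 and 3 also hold for the reverse-KL token loss, and for output parameters of unrestricted norm.*

The standard small-loss analysis of Vanilla OPD with SGD uses $O(n_\star)$ rollouts and $O(n_\star L)$ rounds [Ross et al., 2011; Srebro et al., 2010]. Under the conditions of Theorem 3, the optimal counts are as follows.

| Student and accuracy | Optimal rounds, up to logarithmic factors |
|---|---|
| One stage, $n_\star\le D^2L$ | $n_\star L$ |
| One stage, $n_\star>D^2L$ | $D^2L^2$ |
| At least $\min\{n_\star,D\sqrt L\}$ stages | $L$ |

**Why a single checkpoint is slow.** The hard instance repeats three phases. An *exam* uses the student's sampled tokens to locate a group of parameters that it has not learned. A *corridor* is a long hidden string that must be decoded in order. A *lesson* then supplies feedback on that group. Reaching the next corridor requires passing the exam on the previous group, so the corridors must be traversed one after another. Appendix C gives the proof.

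**Some misspecification is necessary.** If $\alpha_\star=0$, one stage can be trained in $L$ rounds with polynomial width, by behavior cloning (see Foster et al. [2024]). Averaged SGD on $n$ parallel teacher rollouts has expected loss at most $4D/\sqrt n$ on teacher prefixes. Every token loss is at most $4D$. The chain rule and Pinsker's inequality then give $\mathbb E\mathcal L\le4D/\sqrt n+4D(2DL/\sqrt n)^{1/2}$.

## 5. Discussion

**Costs outside the round count.** The $n$ optimizer updates remain sequential, and concurrent rollouts need cache space. With frozen features, changing the checkpoint does not change the cache. For a fully trained network, evaluating $\pi_\theta$ after a switch requires recomputing it.

**Other losses and students.** Identity (1) holds for neural students and for reverse KL, but it is useful only when the optimizer has small regret. Theorem 2 needs convexity, which reverse KL lacks in softmax parameters. Our losses are normalized by $L$, whereas STOPD normalizes by an estimated token count.

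**Scope of the lower bound.** The bound is a worst-case statement about consecutive, position-based stages. It does not cover a student that interleaves a few checkpoints or selects them from the content of the prefix. We also leave open the optimal count for $0<\alpha<Cb^3m/L$.

## 6. Conclusion

Truncation can place an entire OPD training run inside one decoding pass, provided that the student keeps its checkpoints along the rollout. For misspecified linear-softmax students, Theorem 3 gives the cost of keeping fewer checkpoints, up to logarithmic factors. With one checkpoint and moderate accuracy, no prefix-query method substantially improves on sequential complete rollouts in the worst case.

## A. Regret Preservation

We use two standard inequalities throughout the appendices. First, if $\theta'=\Pi_\Theta(\theta-g/\lambda)$ and $u\in\Theta$, nonexpansiveness of projection gives [Zinkevich, 2003]

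$$\langle g,\theta-u\rangle\le\frac\lambda2\big(\|\theta-u\|^2-\|\theta'-u\|^2\big)+\frac{\|g\|^2}{2\lambda}.\tag{5}$$

Second, suppose a martingale starts at zero and each increment lies, conditionally on the past, in an interval of length $2\gamma$. Then [Hoeffding, 1963]

$$\mathbb P\Big(\max_{t\le T}S_t\ge x\Big)\le\exp\Big(-\frac{x^2}{2T\gamma^2}\Big)\qquad(x>0).\tag{6}$$

**Proof of Theorem 1.** Group $k$ generates $BkH$ tokens, which gives the resource counts.

Give the learner a random seed $\omega_0$. Give group $k$ an independent seed $\omega_k$, which determines its prompts and all its token-sampling randomness. Let $\mathcal F_k$ be generated by $\omega_0,\dots,\omega_k$.

By induction, $\theta_k$ is $\mathcal F_{k-1}$-measurable, because $f_k$ depends only on $\omega_k$ and $\theta_1,\dots,\theta_k$. Conditional on $\mathcal F_{k-1}$, each rollout in group $k$ is therefore an exact sample of the first $kH$ tokens of $\sigma$. That law does not depend on later checkpoints. Hence the function

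$$F_k(u)=\frac1H\mathbb E_\sigma\sum_{t\in\text{block }k}\ell(u;s_t)$$

is $\mathcal F_{k-1}$-measurable and equals $\mathbb E[f_k(u)\mid\mathcal F_{k-1}]$. The same identity holds at $u=\theta_k$. Since

$$\mathcal L(\sigma)-\mathcal L_\sigma(u)=\frac1n\sum_k\big(F_k(\theta_k)-F_k(u)\big),$$

taking expectations proves (1).

For (2), let $g_k=\nabla f_k(\theta_k)$ and $\xi_k=\mathbb E[g_k\mid\mathcal F_{k-1}]-g_k$. Convexity gives, simultaneously for all $u$,

$$n\big(\mathcal L(\sigma)-\mathcal L_\sigma(u)\big)\le\sum_k\langle g_k,\theta_k-u\rangle+\sum_k\langle\xi_k,\theta_k-\theta_1\rangle+\Delta\Big\|\sum_k\xi_k\Big\|.$$

Summing (5) with $\lambda=G\sqrt n/\Delta$ bounds the first term by $G\Delta\sqrt n$. The second term has mean zero. The $\xi_k$ are martingale differences with $\mathbb E\|\xi_k\|^2\le G^2$, so the third term has mean at most $G\Delta\sqrt n$. ∎

## B. Training with Few Stages

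### B.1. Regret and anchor moves

**Lemma B.1.** *For any vectors $g_1,\dots,g_n$, anchored descent keeps each iterate in $\Theta$ and within $r$ of the current anchor. For every $u\in\Theta$,*

$$\sum_i\langle g_i,\theta_i-u\rangle\le\lambda\Delta^2+\frac1{2\lambda}\sum_i\|g_i\|^2.\tag{7}$$

*The number $J$ of anchor moves satisfies*

$$J\le\frac{5\Delta^2}{r^2}\log\Big(1+\frac{\sum_i\|g_i\|}{4\lambda\Delta}\Big).\tag{8}$$

**Proof.** The first statement follows from the update rule and convexity of $\Theta$.

Phase $k$ consists of the updates made with anchor $a_k$. Put $\Phi_k=\|a_k-u\|^2$. For $k<J$, let $a_k^+$ be the point $\theta'$ that triggers the next move. Since $a_{k+1}$ is the midpoint of $a_k$ and $a_k^+$,

$$\Phi_k-\|a_k^+-u\|^2=2(\Phi_k-\Phi_{k+1})-\tfrac12\|a_k^+-a_k\|^2.$$

Sum (5) over the phase and use $\|a_k^+-a_k\|>r$. Apart from the squared-gradient terms, phase $k$ contributes at most

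$$\lambda_k(\Phi_k-\Phi_{k+1})-\lambda_kr^2/4.$$

The final phase contributes at most $\lambda_J\Phi_J$. The total is at most

$$\lambda\Phi_0+\sum_{k<J}\Big[(\lambda_{k+1}-\lambda_k)\Phi_{k+1}-\frac{\lambda_kr^2}4\Big].$$

Every bracket is nonpositive, because $\lambda_{k+1}-\lambda_k=\rho\lambda_k$ and $\rho\Delta^2=r^2/4$. Using $\lambda_k\ge\lambda$ in the squared-gradient terms proves (7).

Each update moves the iterate by at most $\|g_i\|/\lambda_k$ before averaging. The gradient norms in a finished phase therefore sum to more than $r\lambda_k$. It follows that

$$r\lambda\frac{(1+\rho)^J-1}\rho\le\sum_i\|g_i\|.$$

Now $\rho/r\le1/(4\Delta)$ and $\log(1+\rho)\ge4\rho/5$, which gives (8). ∎

### B.2. Truncated importance weights

**Lemma B.2.** *Assume (A2), and let $\|\theta-a\|\le r$ with $r$ as in (3). Extend a fixed prefix by $H$ tokens. Let $w$ be the likelihood ratio of $\pi_\theta$ to $\pi_a$ on these tokens. For any vector function $Z$ of the extension with $\|Z\|\le G$,*

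$$\big\|\mathbb E_\theta Z-\mathbb E_a[\min\{w,e\}Z]\big\|\le G/n,\qquad
\mathbb E_a\|\min\{w,e\}Z\|^2\le e\,\mathbb E_\theta\|Z\|^2.$$

**Proof.** Write $\log w=\sum_tX_t$, where $X_t$ is the log-ratio at one token. Then $|X_t|\le\gamma:=\kappa r$, and $H\gamma^2\le1/(8\log n)$.

Under $\pi_\theta$, we have $\mathbb E[e^{-X_t}\mid s_t]=1$. Hoeffding's lemma bounds this expectation by $\exp(-\mathbb E[X_t\mid s_t]+\gamma^2/2)$. Thus $\mathbb E[X_t\mid s_t]\le\gamma^2/2$, and these conditional means sum to at most $1/2$. By (6),

$$\mathbb P_\theta(w>e)\le\exp\big(-1/(8H\gamma^2)\big)\le1/n.$$

The difference in the first claim equals $\mathbb E_\theta[(1-\min\{1,e/w\})Z]$, so its norm is at most $G/n$. The second claim follows from $\min\{w,e\}^2\le ew$. ∎

### B.3. Proof of Theorem 2

**Resources.** Since $\|g_i\|\le eG<4G$, Lemma B.1 gives at most $N$ anchor moves.

A batch ends because it is exhausted, because the anchor moves, or because the block ends. These events occur at most $n/B\le N+m$, $N$, and $m$ times, respectively. There are thus at most $2(N+m)$ batches, and the pool never runs out. Its size is at most $2(n+N+m)\le6n$.

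Each batch takes $H$ rounds, and advancing the pool takes $L$ rounds in total. The number of rounds is at most $3L+2HN$.

**Conditional law of an update.** Give every pool rollout its own independent seed. Suppose update $i$ belongs to block $j$. Let $\mathcal F_{i-1}$ record the identities and seeds of the rollouts used in earlier updates, together with the uniform choices that selected $\bar\theta_1,\dots,\bar\theta_{j-1}$.

This history determines $\theta_i$, the anchor $a$, and the identity of the next rollout. That rollout's seed has affected no decision, so it is independent of $\mathcal F_{i-1}$. Conditionally, the rollout follows $\bar\theta_1,\dots,\bar\theta_{j-1}$ on the earlier blocks and $a$ on block $j$.

Let $F_j(\theta;u)$ be the expected average loss of $u$ on block $j$, for a rollout generated with $\bar\theta_1,\dots,\bar\theta_{j-1},\theta$. Apply Lemma B.2 to

$$Z=\frac1H\sum_{t\in\text{block }j}\nabla\ell(\theta_i;s_t),$$

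and average over the earlier blocks. Convexity gives

$$F_j(\theta_i;\theta_i)-F_j(\theta_i;u)\le\big\langle\mathbb E[g_i\mid\mathcal F_{i-1}],\theta_i-u\big\rangle+G\Delta/n.\tag{9}$$

Also $\mathbb E[\|g_i\|^2\mid\mathcal F_{i-1}]\le eG^2$. Under (A3), Jensen's inequality gives the alternative bound $2eF_j(\theta_i;\theta_i)$.

**Summation.** Write $j(i)$ for the block of update $i$. Since $\bar\theta_j$ is uniform among the iterates of block $j$,

$$\mathbb E\mathcal L(\sigma)=\frac1n\sum_i\mathbb EF_{j(i)}(\theta_i;\theta_i),\qquad
\mathbb E\mathcal L_\sigma(u)=\frac1n\sum_i\mathbb EF_{j(i)}(\theta_i;u).$$

Average (9) over $i$, take expectations, and apply the pathwise bound (7). This proves (4) and its version under (A3). The final statement follows by substitution, using $\Delta^2/r^2=\max\{1,8\kappa^2\Delta^2H\log n\}$. ∎

### B.4. Proof of Theorem 3, part 1

Let $n_0=\lceil110n_\star\rceil$, $m_0=\min\{m,n_0\}$, $H=\lceil L/m_0\rceil$, and $m'=\lceil L/H\rceil\le m_0$. Pad the horizon to $m'H<2L$ with zero-loss positions. Let $n\in[n_0,2n_0]$ be a multiple of $m'$. Run Algorithm 2 with $m'$ stages and $\lambda=2e(\alpha+\varepsilon)/\varepsilon$.

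Apply Theorem 2 with $u=u_\star$, and undo the padding:

$$\Big(1-\frac e\lambda\Big)\mathbb E\mathcal L(\sigma)\le\alpha_\star+\frac{2(4\lambda D^2+4D)}n\le\alpha_\star+\frac{10\lambda D^2}n\le\alpha_\star+\frac\varepsilon2.$$

Since $\alpha_\star\le\alpha$, we have $(1-e/\lambda)(\alpha_\star+\varepsilon)\ge\alpha_\star+\varepsilon/2$. Hence $\mathbb E\mathcal L(\sigma)\le\alpha_\star+\varepsilon$.

The algorithm makes at most $6n\le W$ queries per round and takes at most $6L+2HN$ rounds. If $m_0=n_0$, then $HN\le4L$. Otherwise $H\le2L/m$ and $N=O(\min\{n_\star,D^2H\log^2n\})$. Since $\log n\le b$, both cases give $O(b^2\Psi)$ rounds. ∎

## C. Lower Bound

All instances have a single prompt and vocabulary $\{\pm1\}$. Let $P_\mu$ be the token law with mean $\mu$. Features have the form $\phi(s,y)=y\,v(s)$. When the base law is uniform, the student's token has mean $\tanh\langle\theta,v(s)\rangle$. A *blank* position has $v=0$ and uniform base and teacher, so its loss is zero. The argument treats both orders of KL together.

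### C.1. Hidden words

An instance will be determined by independent uniform words $z_1,\dots,z_Q\in\{\pm1\}^b$, with $Q\le L^3$. We call the construction *sequential* if each prefix $s$ determines a set $\mathcal W(s)$ of at most $L$ words, without reference to the secret, such that the following holds. For every $0\le J<Q$, there is a simulator that uses only $z_1,\dots,z_{J+1}$ and answers $s$ correctly whenever

$$\mathcal W(s)\cap\{z_j:j>J\}=\varnothing.$$

**Lemma C.1.** *Suppose an algorithm uses $R<Q$ rounds on a sequential construction. Its output agrees, with probability at least $0.999$, with a random student that is independent of $z_Q$.*

**Proof.** Run the algorithm with the same random seed, but answer round $t$ with simulator $t-1$. The queries in round $t$ of this run depend only on the seed and $z_1,\dots,z_{t-1}$. The probability that one of their words equals some $z_j$ with $j\ge t$ is at most $WLQ2^{-b}$.

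Over all rounds, this probability is at most $WLQ^22^{-b}\le10^{-3}$. Outside this event, induction on $t$ shows that the simulated and real runs agree. The simulated output depends only on the seed and $z_1,\dots,z_R$. ∎

A **corridor** spells out a list of secret words. While the prefix has followed the list, the base and teacher put probability $1-1/(1000L)$ on the next secret token, and $v=0$. After a deviation, the rest of the corridor is blank. A corridor has zero loss, and every student follows it with probability at least $0.999$.

**Proof of Theorem 3, part 2.** Let $p=\lfloor L/(2b)\rfloor$ and $Q=p+1$. Begin with a corridor spelling $z_1,\dots,z_p$. Let $\zeta$ be the first bit of $z_Q$. If the corridor is followed, every remaining position has $v=1\in\mathbb R$, uniform base, and teacher $P_{\zeta\tanh1}$. Otherwise these positions are blank. The parameter $\theta=\zeta$ shows that $\alpha_\star=0$.

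Let $\mathcal W(s)$ consist of the completed $b$-token pieces of the corridor in $s$. Simulator $J$ declares a deviation if the prefix completes piece $J+1$. This shows that the construction is sequential.

Suppose $R\le p$. By Pinsker's inequality, a student with mean $\mu$ at one of the final positions has loss at least $(\mu-\zeta\tanh1)^2/2$. This expression is at most $2$. Its expectation is at least $\tanh^2(1)/2>0.29$ when $\mu$ is independent of $\zeta$. There are at least $L/2$ such positions, so Lemma C.1 gives

$$\mathbb E\mathcal L(\sigma)\ge\tfrac12(0.999)(0.29-0.002)>0.1.$$

For $c\le0.1$, the algorithm fails on some instance. Thus $R^\star\ge p+1>L/(2b)$. ∎

### C.2. Construction for part 3

Set

$$h=\Big\lfloor\frac L{600m}\Big\rfloor,\qquad M=\Big\lfloor\frac L{3h}\Big\rfloor,\qquad
\delta=\max\Big\{\frac{60b^{3/2}}{\sqrt h},\frac{2000\varepsilon}{\sqrt{\alpha+\varepsilon}}\Big\},\qquad
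\nu=\delta+\frac{\sqrt\alpha}4.$$

The assumptions imply $L/m\ge Cb^3$. For large $C$ and small $c$, we have

$$h\ge\frac L{1200m},\quad \alpha\ge\frac{20b^3}h,\quad M\ge200m,\quad \frac L4\le Mh\le\frac L3,\quad \delta\le\frac14,\quad\nu\le\frac12.$$

We also have

$$\delta^2h\ge3600b^3,\qquad\delta\nu>256\varepsilon.\tag{10}$$

For the second inequality, use the term $\delta^2$ when $\alpha\le\varepsilon$, and the term $\delta\sqrt\alpha/4$ otherwise.

Let $K=\lfloor D^2/(4b\delta^2)\rfloor$, and assume for now that $K\ge1$. The parameter has $K$ groups of $b$ coordinates, with basis vectors $\mathbf e_{i,j}$. Group $i$ has a secret key $\zeta_i\in\{\pm1\}^b$ and a corridor of $p=\lfloor h/b\rfloor$ secret words. Order all these words as

$$\text{corridor }1,\ \zeta_1,\ \text{corridor }2,\ \zeta_2,\ \dots,\ \text{corridor }K,\ \zeta_K.$$

Then $Q=K(p+1)$ and $z_Q=\zeta_K$. Since $K\le D^2h\le L^2$, we have $Q\le L^3$ and $\lceil\log_2K\rceil+1\le b$.

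A rollout contains $M$ **episodes**, all using the same secret. Each episode has an exam, a corridor, and a lesson, with $h$ positions reserved for each. Unused positions are blank.

**Exam.** Put $k=\lfloor h/b^2\rfloor$ and $\tau^2=18b/(k\delta^2)$. By (10), $\tau\le1$. A *read* of coordinate $(i,j)$ consists of $k$ positions with $v=\tau\mathbf e_{i,j}$ and uniform base and teacher. Its result is the majority token, with ties resolved to $+1$. A *test* of group $i$ reads its $b$ coordinates. The test passes if the resulting word equals $\zeta_i$.

The exam has $b$ fixed slots for tests. It first tests group $K$. If that test passes, the exam selects no group. Otherwise it starts from $(\mathrm{lo},\mathrm{hi})=(0,K)$. While $\mathrm{hi}-\mathrm{lo}>1$, it tests group $\lfloor(\mathrm{lo}+\mathrm{hi})/2\rfloor$. That index replaces $\mathrm{lo}$ on a pass and $\mathrm{hi}$ on a failure.

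The exam selects $i=\mathrm{hi}$. Thus test $i$ failed, and either $i=1$ or test $i-1$ passed. Let $j$ be the first coordinate whose read in test $i$ differed from $\zeta_{i,j}$.

**Corridor.** If group $i$ was selected, the episode continues with corridor $i$. Otherwise this phase is blank.

**Lesson.** There are two kinds of lesson position.

- An *active* position has $v=\zeta_{i,j}\mathbf e_{i,j}$, base $P_0$, and teacher $P_\nu$.
- A *neutral* position has $v=0$, base $P_\delta$, and teacher $P_\nu$.

If no group was selected or the corridor was not followed, the whole lesson is neutral. Otherwise it is active until the sum of its tokens first reaches $\lceil\delta h\rceil$, and neutral afterward. This stopping rule limits what a student can gain by changing checkpoints after the exam.

**Lemma C.2.** *The construction is sequential.*

**Proof.** Let $\mathcal W(s)$ contain the majority word of each completed test slot and each completed $b$-token corridor piece, over all episodes in $s$. These slots occupy fixed positions, so $\mathcal W(s)$ does not depend on the secret.

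Simulator $J$ follows the rules above with two changes. It fails any test whose key has index greater than $J$. It also declares a deviation at the end of any corridor piece whose secret word has index greater than $J$. If $\mathcal W(s)$ avoids $\{z_j:j>J\}$, both decisions are correct.

The simulator enters corridor $i$ only when $i=1$ or the preceding key has index at most $J$. It enters a later piece, or an active lesson, only after matching the preceding word, which again has index at most $J$. It therefore needs no word beyond $z_{J+1}$. If its rules leave an answer undefined, it may answer arbitrarily, since this occurs only when the avoidance condition fails. ∎

### C.3. Approximation error

Let $f(\mu)$ be the loss of a student law $P_\mu$ against the teacher $P_\nu$. Its derivative is $(\mu-\nu)/(1-\mu^2)$ for forward KL and $\operatorname{artanh}\mu-\operatorname{artanh}\nu$ for reverse KL. In both cases, $f$ is convex on $(-1,1)$ and decreasing on $(-1,\nu]$. Moreover,

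$$|\mu-\nu|\le|f'(\mu)|\le\tfrac43|\mu-\nu|\qquad(|\mu|\le\tfrac12).\tag{11}$$

The same calculation shows that either KL between two laws with means in $[-1/2,1/2]$ is at most $2/3$ times the squared difference of their means.

Define $\theta^\circ_{i,j}=\zeta_{i,j}\operatorname{artanh}\delta$. Then $\|\theta^\circ\|^2\le4Kb\delta^2\le D^2$. This parameter has loss $f(\delta)$ at every lesson position.

At a position of a read, its token mean has absolute value at most $2\tau\delta\le1/2$, so its loss is at most $3\tau^2\delta^2$. Its total loss in an exam is at most $3b^2k\tau^2\delta^2=54b^3$. These bounds hold on every token sequence. Therefore

$$L\alpha_\star\le Mh\,f(\delta)+54b^3M.\tag{12}$$

Since $f(\delta)\le\alpha/24$ and $Mh\le L/3$, we obtain $\alpha_\star\le\alpha/72+18b^3/h\le\alpha$. Every instance in the construction is admissible.

### C.4. Loss of the returned student

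Call the total loss of a lesson, minus $hf(\delta)$, its *excess*. Neutral positions contribute zero to the excess.

**Lemma C.3.** *Condition on the student, the secret, and the prefix before a lesson.*

1. *The expected excess is at least $-3\delta\nu h$.*
2. *If the lesson starts active and the student's mean at active positions is a constant $\mu\le\delta/2$, the expected excess is at least $\delta\nu h/16$.*

**Proof.** Let $T\le h$ be the number of active positions, and let $\mu_t$ be the student's conditional mean at the $t$th one. Convexity and $f(\delta)\le f(0)$ give

$$f(\mu_t)-f(\delta)\ge-|f'(0)|\mu_t.$$

The stopping rule and optional stopping give

$$\mathbb E\sum_{t\le T}\mu_t=\mathbb E\sum_{t\le T}y_t\le\lceil\delta h\rceil\le2\delta h.$$

Since $|f'(0)|\le4\nu/3$, the first claim follows.

For the second claim, monotonicity and (11) give

$$f(\mu)-f(\delta)\ge\int_{\delta/2}^{\delta}(\nu-x)\,dx\ge\frac{\delta\nu}8.$$

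By (6), the token sum reaches $\delta h$ with probability at most $\exp(-\delta^2h/8)\le1/2$. With probability at least $1/2$, all $h$ positions are therefore active. On the remaining event the excess is nonnegative. ∎

**Proof of Theorem 3, part 3.** Suppose the algorithm uses $R<Q$ rounds. Draw the secret uniformly, run the algorithm, and draw one rollout from its output $\sigma$. Call an episode *good* if the following four conditions hold.

1. The student uses one parameter $\theta$ throughout the episode.
2. The first test fails.
3. Every read of a coordinate with $\tanh(\zeta_{i,j}\theta_{i,j})>\delta/2$ returns $\zeta_{i,j}$.
4. The selected corridor is followed.

Given the student and the secret, goodness is determined before the lesson starts. In a good episode, the selected coordinate was read incorrectly, so condition 3 implies that its lesson mean is at most $\delta/2$. The second claim of Lemma C.3 applies.

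We now bound the expected number of episodes that are not good.

- **Condition 1.** At most $m-1\le M/200$ episodes contain a change of parameter.
- **Condition 2.** The first test occupies fixed positions, and its features and base law depend on neither the secret nor earlier tokens. For a student independent of $\zeta_K$, it passes with probability $2^{-b}$. By Lemmas C.1 and C.2, it passes for $\sigma$ with probability at most $0.002$.
- **Condition 3.** Suppose condition 1 holds. In a read covered by condition 3, each $\zeta_{i,j}y_t$ has mean at least $\tanh(\tau\delta/2)\ge\tau\delta/3$. By (6), the read is wrong with conditional probability at most $\exp(-k\tau^2\delta^2/18)=e^{-b}$. There are at most $b^2$ reads, and $b\ge17$. The total probability is at most $0.001$.
- **Condition 4.** A selected corridor is left with probability at most $0.001$.

At most $M/100$ episodes are therefore not good, in expectation. Losses outside lessons are nonnegative, so Lemma C.3 gives

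$$L\,\mathbb E\mathcal L(\sigma)\ge Mh\,f(\delta)+Mh\delta\nu\Big(\frac{0.99}{16}-0.03\Big)\ge Mh\,f(\delta)+\frac{Mh\delta\nu}{32}.$$

By (10), $54b^3\le h\delta\nu/64$. Subtracting (12) yields

$$\mathbb E\big[\mathcal L(\sigma)-\alpha_\star\big]\ge\frac{Mh}L\cdot\frac{\delta\nu}{64}\ge\frac{\delta\nu}{256}>\varepsilon.$$

The algorithm thus fails on some admissible instance. Hence

$$R^\star\ge Q\ge\frac{Kh}b\ge\frac{D^2h}{8b^2\delta^2}.$$

If $K=0$, the last expression is less than $h/(2b)$, so the same bound on $R^\star$ follows from part 2. In both cases, the definition of $\delta$ gives

$$R^\star=\Omega\Big(\frac h{b^5}\min\{n_\star,D^2h\}\Big).$$

Finally, use $h\ge L/(1200m)$ and combine this bound with part 2. No step restricted the norm of the output parameters. ∎
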